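# STABILITY AT SCALE 1/N AND A BERRY–ESSEEN THEOREM FOR STRONGLY REGULAR STOCHASTIC GENERALIZED EQUATIONS UNDER HUBER'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stochastic generalized equation in $\mathbb R^n$ whose probability measure is replaced by the empirical measure of $N$ independent scenarios. The true equation is strongly regular. The integrand is a bounded, upper semicontinuous, convex-valued mapping whose expected oscillation on a ball of radius $r$ is $O(r)$ (Huber's condition). It need not be continuous, piecewise smooth or monotone. We prove that the local sampled solutions obey a linear stability estimate under further changes of the measure, up to an error of order $n/N$ with exponential tails. If, in addition, the integrand has nonsingular covariance at the true solution, then every choice of local sampled solution is within Wasserstein distance $O(1/N)$ of the solution of the true equation with a Gaussian right-hand side. If moreover the true solution mapping has an invertible linearization with quadratic remainder, we obtain a Berry–Esseen bound $O(N^{-1/2})$ over all convex sets. Both orders are optimal, whereas bounding the remainder of the usual linear expansion gives at best $N^{-3/4}$ and $N^{-1/4}$. We verify Huber's condition for classes of one-stage and two-stage stochastic programs.

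**Key words.** Stochastic generalized equations, sample average approximation, strong regularity, Berry–Esseen theorem, topological degree, two-stage stochastic programs

**AMS subject classifications.** 90C15, 90C31, 90C33, 60F05, 62F12.

## 1. Introduction.

Our subject is the stochastic generalized equation (SGE)

$$0\in\mathbb E_P[\Gamma(x,\xi)]+\mathcal G(x),\tag{1.1}$$

where $x\in\mathbb R^n$, the mappings $\Gamma$ and $\mathcal G$ have subsets of $\mathbb R^n$ as values, $\xi$ has distribution $P$ on a Borel set $\Xi\subseteq\mathbb R^d$, and the expectation is an Aumann integral. Stationarity conditions of nonsmooth stochastic programs and games have this form, as do estimating equations in statistics. In computations, $P$ is replaced by the empirical measure $P_N$ of independent scenarios $\xi_1,\dots,\xi_N$, and one solves

$$0\in\mathbb E_{P_N}[\Gamma(x,\xi)]+\mathcal G(x).\tag{1.2}$$

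Liu, Römisch and Xu [16] measured a perturbation $Q$ of $P$ by the largest deviation $\mathscr D(Q,P)$ of $\mathbb E_Q[\Gamma(x,\xi)]$ from $\mathbb E_P[\Gamma(x,\xi)]$. They showed that if (1.1) is strongly regular at $x^*$ with modulus $\alpha$, then nearby solutions of the perturbed equation satisfy

$$\|x-x^*\|\le\alpha\,\mathscr D(Q,P).\tag{1.3}$$

Le [15] has since proved qualitative stability under weak convergence, and Davis and Drusvyatskiy [7] have obtained graphical rates for weakly convex integrands. Some condition on $\Gamma$ is needed to apply (1.3) to $P_N$, because $\mathscr D(P_N,P)$ need not tend to zero even for convex subdifferentials [25]. We use the classical condition of Huber [12], that the expected oscillation of $\Gamma(\cdot,\xi)$ on a ball of radius $r$ is at most $Lr$.

For $Q=P_N$, estimate (1.3) typically locates the solutions within order $N^{-1/2}$. This leaves two questions.

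- (a) Does (1.3) remain true with $P_N$ in the place of $P$, so that the computed solution is itself stable?
- (b) How accurately does the deterministic sensitivity of (1.1) predict the distribution of the computed solution?

For discontinuous integrands neither is a routine perturbation problem. Equation (1.2) can have many solutions, so it does not inherit strong regularity.

Limit laws for solutions, without rates, were established in [12, 14, 22]; see also [8]. The optimal Berry–Esseen rate $N^{-1/2}$ is known for smooth equations [17, 21], and for quantiles and other scalar M-estimators [19, 2]. For discontinuous equations in several variables, the general method has been to linearize and bound the remainder [11]. Already for the median this remainder has exact order $N^{-3/4}$ [13], so the method cannot give a Berry–Esseen rate better than $N^{-1/4}$. Portnoy [18] reached $N^{-1/2}$, up to logarithms, for regression quantiles, using their linear programming structure. Franguridi, Gafarov and Wüthrich [10] point out that his argument is difficult to extend to nonconvex problems. For instrumental variable quantile regression they obtain a remainder of nearly $N^{-3/4}$, agreement of the exact solutions to nearly $1/N$, and a bias formula.

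We answer both questions for all bounded integrands that satisfy Huber's condition, with arbitrary $\mathcal G$, provided that (1.1) is strongly regular (Assumption 2.1). All solutions are taken in a fixed neighborhood of $x^*$.

For (a), Theorem 3.1 shows that, outside an event of exponentially small probability,

$$\|x-x_N\|\le2\alpha\max\Big\{\mathscr D(Q,P_N),\ \frac{M\rho_N}{N}\Big\}\tag{1.4}$$

for all solutions $x_N$ of (1.2), all $Q$ close to $P$, and all solutions $x$ for $Q$. Here $M$ bounds $\Gamma$, and $\rho_N$ has exponential tails uniformly in $N$. The size of $\rho_N$ is linear in $n$, which is sharp.

For (b), let $s(z)$ solve (1.1) with $z$ in the place of $0$. Suppose that $\Gamma(x^*,\xi)$ has nonsingular covariance $\Sigma$, and let $Z$ be a centered Gaussian vector with this covariance. Our main result, Theorem 4.1, implies

$$W_1\big(x_N,\ s(Z/\sqrt N)\big)\le C/N,\tag{1.5}$$

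however $x_N$ is selected. If also $s(z)=x^*+Dz+O(\|z\|^2)$ with $D$ invertible, then

$$\sup_{K\text{ convex}}\big|\operatorname{Prob}\{\sqrt N(x_N-x^*)\in K\}-\operatorname{Prob}\{DZ\in K\}\big|\le C/\sqrt N.\tag{1.6}$$

Thus the discontinuities do not affect the order of the normal approximation. To our knowledge, (1.5) and (1.6) are new in this generality even if logarithmic factors are allowed, and even for unconstrained convex minimization in two variables. We do not track the dependence of their constants on $n$.

A version of (1.4) with an extra factor $\log N$ follows from standard uniform bounds on increments; see [11, 4] for bounds of that kind. We remove the logarithm by showing that large local fluctuations remain unlikely after weighting by proximity to a solution. For (1.5) and (1.6), we count the zeros of a mollified equation with their orientations. Kac–Rice formulas have long been used for densities of sufficiently smooth estimators [23, 1]. Here the sampled Jacobian does not converge. The signed count nevertheless has total mass one, and the mean Jacobian determinant differs from one by the divergence of a bounded field.

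Section 2 contains the assumptions and some tools. Sections 3 and 4 treat questions (a) and (b), and section 5 applies the results to stochastic minimization problems.

We write $\mathcal B(x,r)$ for a closed Euclidean ball, $\mathcal B$ for the unit ball and $v_n$ for its volume. For sets $A$ and $A'$, put $\mathbb D(A,A'):=\sup_{a\in A}d(a,A')$, $\|A\|:=\sup_{a\in A}\|a\|$ and $\sigma(A,u):=\sup_{a\in A}\langle a,u\rangle$. The image of a set under a set-valued mapping is the union of the images of its points. The symbol $W_1$ denotes the Wasserstein distance of order one between the laws of two random vectors, and $\phi_V$ is the centered Gaussian density with covariance $V$. Probability spaces are taken to be complete, so that suprema of Borel functions over balls are measurable.

## 2. Preliminary results.

The following conditions are in force in sections 2–4.

**ASSUMPTION 2.1.** *There are a ball $U=\mathcal B(x^*,r_U)$ and positive constants $M,L,\alpha,\delta$ such that*

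*(a) on $U\times\Xi$, the mapping $\Gamma$ is Borel measurable, is upper semicontinuous in $x$, has nonempty compact convex values, and satisfies $\|\Gamma(x,\xi)\|\le M$;*

*(b) for all $x\in U$ and $r>0$,*
$$\mathbb E_P\big[\operatorname{diam}\Gamma(\mathcal B(x,r)\cap U,\xi)\big]\le Lr;$$

*(c) for each $z\in\delta\mathcal B$, the inclusion $z\in\mathbb E_P[\Gamma(x,\xi)]+\mathcal G(x)$ has exactly one solution $s(z)$ in $U$, with $s(0)=x^*$ and $s$ Lipschitz of modulus $\alpha$.*

Condition (c) is strong regularity, which originates in [20]. By (b), for each fixed $x$ the set $\Gamma(x,\xi)$ is almost surely a singleton. Hence $\Phi(x):=\mathbb E_P[\Gamma(x,\xi)]$ is single valued, and $\operatorname{diam}\Phi(\mathcal B(x,r)\cap U)\le Lr$. Any set-valuedness of the true equation must therefore come from $\mathcal G$.

We extend $s$ to $\mathbb R^n$ by composing it with the projection onto $\delta\mathcal B$, which preserves its modulus. For Borel probability measures $Q,Q'$ on $\Xi$ and $y\in\mathbb R^n$, put

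$$\mathscr D(Q,Q'):=\sup_{x\in U}\mathbb D\big(\mathbb E_Q[\Gamma(x,\xi)],\mathbb E_{Q'}[\Gamma(x,\xi)]\big),$$

$$S(Q,y):=\{x\in U:\ y\in\mathbb E_Q[\Gamma(x,\xi)]+\mathcal G(x)\},\qquad S(Q):=S(Q,0).$$

Finally, let $\kappa:=2+2\alpha L$.

### 2.1. Existence of solutions.

Following a standard device [20, 14], we eliminate $\mathcal G$ by passing to the inclusion

$$y\in z+\mathbb E_Q[\Gamma(s(z),\xi)]-\Phi(s(z)).\tag{2.1}$$

**LEMMA 2.2.** *Inclusion (2.1) always has a solution $z$. If $\|y\|+\mathscr D(Q,P)\le\delta$, then $S(Q,y)$ is the image under $s$ of its solution set.*

*Proof.* The mapping $z\mapsto y+\Phi(s(z))-\mathbb E_Q[\Gamma(s(z),\xi)]$ is bounded and has nonempty compact convex values. Its graph is closed, by Fatou's lemma applied to support functions. Kakutani's theorem gives a fixed point.

Let $\|y\|+\mathscr D(Q,P)\le\delta$. A solution of (2.1) then has $\|z\|\le\delta$. Hence $z-\Phi(s(z))\in\mathcal G(s(z))$ and $s(z)\in S(Q,y)$.

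Conversely, let $x\in U$, $v\in\mathbb E_Q[\Gamma(x,\xi)]$ and $y-v\in\mathcal G(x)$. The vector $z:=y-v+\Phi(x)$ lies in $\delta\mathcal B$ and in $\Phi(x)+\mathcal G(x)$. So $x=s(z)$ and (2.1) holds. ∎

**LEMMA 2.3.** *For every $\epsilon>0$,*
$$\operatorname{Prob}\{\mathscr D(P_N,P)>\epsilon\}\le(5+40Lr_U/\epsilon)^n\exp\big(-N\epsilon^2/(32M^2)\big).$$

*Proof.* Cover $U$ by at most $(1+8Lr_U/\epsilon)^n$ balls $B_j$ of radius $\epsilon/(4L)$ with centers in $U$. Let $u$ range over a $\frac12$-net of the unit sphere with at most $5^n$ points, and put $Y_{j,u}(\xi):=\sigma(\Gamma(B_j\cap U,\xi),u)$. Then $|Y_{j,u}|\le M$, and $\mathbb E_PY_{j,u}\le\langle\Phi(x),u\rangle+\epsilon/4$ for every $x\in B_j\cap U$. Thus $\mathscr D(P_N,P)>\epsilon$ forces $\mathbb E_{P_N}Y_{j,u}-\mathbb E_PY_{j,u}>\epsilon/4$ for some $(j,u)$. Apply Hoeffding's inequality. ∎

### 2.2. An exponential inequality with weights.

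Call a measurable function $g:\Xi^N\to(0,\infty)$ a *$\lambda$-weight* if changing one of its arguments changes $\log g$ by at most $\lambda$. We abbreviate $g(\xi_1,\dots,\xi_N)$ to $g$. The estimate behind Bernstein's inequality survives multiplication by such a weight.

**LEMMA 2.4.** *Let $0<\lambda\le\frac12$, let $g$ be a $\lambda$-weight, and let $Y:\Xi\to[-2,2]$ be measurable. Then*
$$\mathbb E\Big[g\,e^{\lambda\sum_iY(\xi_i)}\Big]\le\mathbb E[g]\,\exp\big(\lambda N\,\mathbb E_PY+6\lambda^2N\,\mathbb E_P|Y|\big).$$

*Proof.* Let $N=1$. Then $|g-\mathbb Eg|\le(e^\lambda-1)\mathbb Eg\le2\lambda\,\mathbb Eg$. Since $|\lambda Y|\le1$, we have $e^{\lambda Y}\le1+\lambda Y+2\lambda^2|Y|$ and $|e^{\lambda Y}-1|\le2\lambda|Y|$. Therefore

$$\mathbb E[ge^{\lambda Y}]=\mathbb Eg\;\mathbb Ee^{\lambda Y}+\mathbb E\big[(g-\mathbb Eg)(e^{\lambda Y}-1)\big]\le\mathbb Eg\,\big(1+\lambda\mathbb EY+6\lambda^2\mathbb E|Y|\big).$$

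For general $N$, integrate out one variable at a time. A partial average of a $\lambda$-weight is a $\lambda$-weight in the remaining variables. ∎

### 2.3. A smoothed local limit theorem.

The next lemma is a standard Fourier estimate; compare [3]. It needs no density and no nonlattice condition. For a positive integer $p$, put
$$w_m(y):=m^{-n/2}\big(1+\|y\|/\sqrt m\big)^{-p}.$$

**LEMMA 2.5.** *For each $\mu>0$ there is a nonnegative Schwartz function $\chi$ on $\mathbb R^n$, of integral one, with the following property. If $X_1,\dots,X_m$ are independent and identically distributed, centered, bounded in norm by one, and have covariance $V\succeq\mu I$, then for all $y\in\mathbb R^n$*
$$\Big|\mathbb E\chi\Big(y+\sum_{i=1}^mX_i\Big)-\phi_{mV}(y)\Big|\le C(n,p,\mu)\,m^{-1/2}w_m(y).$$

*Proof.* On $\mathcal B$, the characteristic function of $X_1$ is within $\frac12$ of one, and all its partial derivatives are bounded by one. Its logarithm is therefore $-\frac12t^\top Vt+E(t)$, where $E$ and its first two derivatives vanish at $0$, and the derivatives of $E$ of each order are bounded independently of the law of $X_1$. Choose $t_0=t_0(n,\mu)\le1$ such that $|E(t)|\le\mu\|t\|^2/4$ on $t_0\mathcal B$.

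Let $\chi=|\chi_1|^2$, where $\|\chi_1\|_{L^2}=1$ and $\hat\chi_1$ is smooth and supported in $\frac{t_0}3\mathcal B$. By Fourier inversion, the difference to be estimated is

$$\frac{m^{-n/2}}{(2\pi)^n}\int e^{i\langle t,y\rangle/\sqrt m}H(t)\,dt,\qquad H(t):=e^{-t^\top Vt/2}\Big(\hat\chi(t/\sqrt m)\,e^{mE(t/\sqrt m)}-1\Big),$$

where the product is read as zero off the support of $\hat\chi(\cdot/\sqrt m)$.

For $\|t\|\le t_0\sqrt m$, the functions $\hat\chi(t/\sqrt m)-1$ and $mE(t/\sqrt m)$, with their derivatives up to order $p$, are $O(m^{-1/2}(1+\|t\|)^3)$. Also $|mE(t/\sqrt m)|\le\mu\|t\|^2/4$. Hence $H$ and its derivatives up to order $p$ are $O(m^{-1/2}e^{-\mu\|t\|^2/8})$. The same bound holds for $\|t\|>t_0\sqrt m$, where $H(t)=-e^{-t^\top Vt/2}$. Estimating the integral directly, and again after $p$ integrations by parts, proves the claim. ∎

## 3. Stability of sampled generalized equations.

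This section proves (1.4), allowing also a perturbation of the right-hand side.

**THEOREM 3.1.** *Let Assumption 2.1 hold. For each $N$ there is a function $\rho_N$ of the sample with the following properties.*

*(i) For an absolute constant $C_0$ and all $t\ge0$,*
$$\operatorname{Prob}\{\rho_N>C_0\kappa(n\log\kappa+t)\}\le e^{-t}.$$

*(ii) Suppose that the sample satisfies $\mathscr D(P_N,P)\le\delta$. For every pair $(Q,y)$ with $\|y\|+\mathscr D(Q,P)\le\delta$, the sets $S(P_N)$ and $S(Q,y)$ are nonempty, and*
$$\|x-x_N\|\le2\alpha\max\Big\{\|y\|+\mathscr D(Q,P_N),\ \frac{M\rho_N}N\Big\}\tag{3.1}$$
*for all $x\in S(Q,y)$ and $x_N\in S(P_N)$.*

We work in the variable $h=Nz/(2M)$, in which a single scenario has an effect of size at most one. Define

$$W(h,\xi):=\frac{\Gamma(s(2Mh/N),\xi)-\Phi(s(2Mh/N))}{2M},\qquad T(h):=\sum_{i=1}^NW(h,\xi_i),\qquad F(h):=h+T(h).$$

Then $F(h)$ is $N/(2M)$ times the right-hand side of (2.1) for $Q=P_N$. By Assumption 2.1,

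$$\|W(h,\xi)\|\le1,\qquad\mathbb E_P[W(h,\xi)]=\{0\},\qquad N\,\mathbb E_P\big[\operatorname{diam}W(\mathcal B(h,r),\xi)\big]\le\kappa r.\tag{3.2}$$

Let $\gamma(h,\xi)$ be the point of least norm in $W(h,\xi)$. It is Borel measurable and has mean zero. Put $f(h):=h+\sum_i\gamma(h,\xi_i)$. For $c\in\mathbb R^n$, define

$$\omega(c,r):=\operatorname{diam}T(\mathcal B(c,r)),\qquad R(c):=\inf\{r\ge1:\ \omega(c,t)\le t/4\text{ for all }t\ge r\}.$$

Since $\omega\le2N$, we have $R(c)\le8N$. Since $\omega(c,\cdot)$ is nondecreasing,

$$\omega(c,t)\le\tfrac14\max\{t,R(c)\}\qquad\text{for all }t>0.\tag{3.3}$$

Taking $t=\max\{1,\|h-c\|\}$ gives

$$\|v-v'\|\ge\tfrac34\|h-c\|-\tfrac14R(c)\qquad\text{for }v\in F(h),\ \ v'\in c+\overline{\operatorname{conv}}\,T(\mathcal B(c,1)).\tag{3.4}$$

Fix the constants
$$\lambda:=\frac1{1152\kappa},\qquad\theta:=\frac\lambda{256},\qquad\Lambda:=(2000\kappa)^n.$$

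**LEMMA 3.2.** *For every $c\in\mathbb R^n$ and every $\lambda$-weight $g$,*
$$\mathbb E\big[g\,e^{2\theta R(c)}\big]\le\Lambda\,\mathbb E[g].$$

*Proof.* Fix $r>0$. Cover $\mathcal B(c,2r)$ by at most $(1+128\kappa)^n$ balls $B_j$ of radius $r/(32\kappa)$ with centers $c_j\in\mathcal B(c,2r)$. For $u$ in a $\frac12$-net of the unit sphere with at most $5^n$ points, put
$$Y_{j,u}(\xi):=\sigma(W(B_j,\xi),u)-\langle\gamma(c,\xi),u\rangle.$$
We have
$$|Y_{j,u}|\le\operatorname{diam}W(\mathcal B(c,3r),\xi)\le2,\qquad Y_{j,u}\le\langle\gamma(c_j,\xi)-\gamma(c,\xi),u\rangle+\operatorname{diam}W(B_j,\xi).$$
So (3.2) gives $N\mathbb E_P|Y_{j,u}|\le3\kappa r$ and $N\mathbb E_PY_{j,u}\le r/32$.

If $\omega(c,2r)>r/4$, then some point of $T(\mathcal B(c,2r))$ is farther than $r/8$ from $\sum_i\gamma(c,\xi_i)$. In that case $\sum_iY_{j,u}(\xi_i)>r/16$ for some $(j,u)$. By Lemma 2.4,

$$\mathbb E\big[g\,\mathbf 1\{\omega(c,2r)>r/4\}\big]\le(645\kappa)^ne^{-\lambda r/32+18\lambda^2\kappa r}\,\mathbb Eg=(645\kappa)^ne^{-4\theta r}\,\mathbb Eg.$$

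If $R(c)>r\ge1$, then $\omega(c,2r')>r'/4$ for some $r'\in\{r,2r,4r,\dots\}$. Summing over $r'$, we get for $4\theta r\ge1$

$$\mathbb E\big[g\,\mathbf 1\{R(c)>r\}\big]\le2(645\kappa)^ne^{-4\theta r}\,\mathbb Eg.$$

For $0\le4\theta r<1$ this inequality is trivial. Integrating it against $2\theta e^{2\theta r}dr$ yields $\mathbb E[ge^{2\theta R(c)}]\le(1+2(645\kappa)^n)\mathbb Eg\le\Lambda\,\mathbb Eg$. ∎

*Proof of Theorem 3.1.* Part (i). The function $g_c:=e^{-\theta\|f(c)\|}$ is a $\lambda$-weight, because changing one scenario moves $f(c)$ by at most $2$. Put

$$I:=\mathbb E\int g_c\,dc,\qquad J:=\int g_c\,e^{2\theta R(c)}\,dc.$$

Both are finite, since $\|f(c)-c\|\le N$. Lemma 3.2 gives $\mathbb EJ\le\Lambda I$.

We bound $I$ in terms of itself. Define $r_0$ by $e^{2\theta r_0}=2\Lambda$, and let $G:=\{c:R(c)\le r_0\}$. The complement of $G$ contributes at most $e^{-2\theta r_0}\mathbb EJ\le I/2$ to $I$.

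If $G$ is nonempty, choose $c_0\in G$ with $\|f(c_0)\|\le\inf_G\|f\|+r_0/4$. For $c\in G$, inequality (3.4) gives
$$2\|f(c)\|+\tfrac14r_0\ge\|f(c)-f(c_0)\|\ge\tfrac34\|c-c_0\|-\tfrac14r_0.$$
Hence, for every sample,
$$\int_Gg_c\,dc\le e^{\theta r_0/4}\int e^{-3\theta\|c\|/8}dc=(2\Lambda)^{1/8}\,n!\,v_n\Big(\frac8{3\theta}\Big)^n\le\Lambda v_n\Big(\frac{3n}\theta\Big)^n.$$
It follows that $I\le2\Lambda v_n(3n/\theta)^n$, and so $\mathbb EJ\le2\Lambda^2v_n(3n/\theta)^n$.

Define $\rho_N>0$ by
$$v_n\,\rho_N^n\,e^{2\theta\rho_N}=J.$$
For $r\ge n/\theta$, Markov's inequality gives $\operatorname{Prob}\{\rho_N>r\}\le2\cdot3^n\Lambda^2e^{-2\theta r}$. Since $\kappa\ge2$, this proves (i).

Part (ii). We claim that every zero $h_0$ of $F$ satisfies
$$\omega(h_0,t)\le t/2\qquad\text{for all }t>\rho_N.\tag{3.5}$$
Suppose that this fails for some $t$. As $\omega$ is bounded, we may double $t$ finitely many times to arrange that $\omega(h_0,t)>t/2$ and $\omega(h_0,2t)\le t$.

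Let $c\in\mathcal B(h_0,t)$. Since $-h_0\in T(h_0)$, we have $\|f(c)\|\le t+\omega(h_0,t)\le2t$. Moreover $\omega(c,2t)\ge\omega(h_0,t)>t/2$, so $R(c)>2t$ by (3.3). Integrating over $\mathcal B(h_0,t)$ gives $J\ge v_nt^ne^{2\theta t}$, which contradicts $t>\rho_N$. This proves (3.5).

If $v\in F(h)$ and $\|h-h_0\|>\rho_N$, then (3.5) gives $\|v-(h-h_0)\|\le\frac12\|h-h_0\|$. Thus for all $h$,
$$\|h-h_0\|\le\max\{\rho_N,\ 2d(0,F(h))\}.\tag{3.6}$$

By Lemma 2.2, both solution sets are nonempty, $x_N=s(2Mh_0/N)$ for a zero $h_0$ of $F$, and $x=s(z)$ for a solution $z=2Mh/N$ of (2.1). By the definition of $\mathscr D$,
$$d(0,F(h))\le\frac N{2M}\big(\|y\|+\mathscr D(Q,P_N)\big).$$
Now (3.6) and the Lipschitz continuity of $s$ give (3.1). ∎

The measure $Q$ in (3.1) may depend on the sample. This has the following consequence.

**COROLLARY 3.3.** *Let Assumption 2.1 hold. If $\mathscr D(P_N,P)\le\delta$, then $\operatorname{diam}S(P_N)\le2\alpha M\rho_N/N$. If $Q$ results from replacing any $k$ scenarios by arbitrary points of $\Xi$, and $\mathscr D(P_N,P)+2Mk/N\le\delta$, then every point of $S(Q)$ is within $2\alpha M\max\{2k,\rho_N\}/N$ of every point of $S(P_N)$.*

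*Proof.* For the first claim take $Q=P_N$. For the second use $\mathscr D(Q,P_N)\le2Mk/N$ and the triangle inequality for $\mathscr D$. ∎

The next example shows that the order $\kappa n\log\kappa$ of $\rho_N$ is optimal, apart from the factor $\log\kappa$.

**EXAMPLE 3.4.** Let $a$ be a positive integer, $N\ge a^2n$ and $\ell:=an/(6N)$. Choose $m\ge2^{n-1}$ unit vectors $u_j$ at mutual distances at least $\frac12$, and put $b_j(u):=(1-4\|u-u_j\|)_+$. Let $\xi=(\beta,\varepsilon_1,\dots,\varepsilon_m)$ have independent components, where $\beta$ is Bernoulli with mean $a^2n/N$ and the $\varepsilon_j$ are uniform signs. Set
$$\mathcal G(x):=\{x\},\qquad\Gamma(x,\xi):=\Big\{\beta\sum_j\varepsilon_j\,b_j(x/\ell)\,x/\ell\Big\}.$$
Then $\Phi=0$, and $\Gamma(\cdot,\xi)$ is Lipschitz with modulus $6\beta/\ell$. Assumption 2.1 holds with $U=\mathcal B$, $M=\alpha=\delta=1$ and $L=72a$, and $\mathscr D(P_N,P)\le\delta$ for every sample.

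The origin solves (1.2). If $\sum_i\beta_i\varepsilon_{ij}\le-N\ell$ for some $j$, then the intermediate value theorem gives another solution on the segment from $\frac34\ell u_j$ to $\ell u_j$.

With probability at least $\frac12$, the number $K:=\sum_i\beta_i$ is at least $a^2n$. Condition on such values of the $\beta_i$, and split the $K$ active indices into $n':=\lceil n/4\rceil$ blocks of size at least $K/(2n')$. By the Paley–Zygmund inequality, a sum of $k$ signs is at most $-\sqrt k/2$ with probability at least $3/32$. So, independently for each $j$, with probability at least $16^{-n'}\ge2^{-n-3}$ we have
$$\sum_i\beta_i\varepsilon_{ij}\le-\sqrt{Kn'/8}\le-N\ell.$$
Consequently
$$\operatorname{Prob}\Big\{\operatorname{diam}S(P_N)\ge\frac{an}{8N}\Big\}\ge\tfrac12\big(1-e^{-1/16}\big).$$

## 4. Normal approximation of solutions.

Let $\Sigma$ be the covariance matrix of the almost surely unique element of $\Gamma(x^*,\xi)$, and let $Z$ be a centered Gaussian vector with covariance $\Sigma$. Fix a tolerance $b\ge0$. We consider any random vector $z_N$ that satisfies, almost surely,

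$$d\big(0,\ z_N+\mathbb E_{P_N}[\Gamma(s(z_N),\xi)]-\Phi(s(z_N))\big)\le b/N.\tag{4.1}$$

Such vectors exist by Lemma 2.2 and measurable selection. They may be chosen in any way, also with the help of additional randomness. For a bounded Borel function $\psi$ on $\mathbb R^n$ and an integer $p>n$, define

$$\Omega_N\psi(u):=\sup_{u'\in\mathbb R^n}\frac{|\psi(u')-\psi(u)|}{(1+\sqrt N\|u'-u\|)^p}.$$

This measures the oscillation of $\psi$ at scale $N^{-1/2}$ around $u$. The following bound has the form of the classical bounds for sums of independent vectors [3, 24].

**THEOREM 4.1.** *Let Assumption 2.1 hold, let $\Sigma$ be nonsingular, and let $p>n$ be an integer. There are constants $C$ and $N_0$, depending only on $n,p,\kappa,M,b$ and the least eigenvalue of $\Sigma$, such that*

$$\big|\mathbb E\psi(\sqrt Nz_N)-\mathbb E\psi(Z)\big|\le C\int_{\mathbb R^n}\frac{\Omega_N\psi(u)+N^{-1/2}|\psi(u)|}{(1+\|u\|)^p}\,du\tag{4.2}$$

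*for all $N\ge N_0$, all $z_N$ satisfying (4.1), and all bounded Borel functions $\psi$.*

*Proof.* We keep the notation of section 3, and $C$ denotes constants with the stated dependence. Put $h_N:=Nz_N/(2M)$, so that $d(0,F(h_N))\le b/(2M)$. Let $\Sigma_0:=\Sigma/(4M^2)$, which is the covariance of $\gamma(0,\xi)$, and let $2\mu$ be its least eigenvalue. Set

$$\epsilon:=\frac\mu{4\kappa},\qquad N_0:=\max\{2n,1/\epsilon\},\qquad\phi:=\phi_{N\Sigma_0},\qquad w:=w_N,\qquad q:=p+n+1.$$

Let $\chi$ be given by Lemma 2.5. After the substitution $u=2Mc/\sqrt N$, it suffices to prove, for all bounded Borel $\psi$, that

$$\Big|\mathbb E\psi(h_N)-\int\psi\phi\,dc\Big|\le C\int\big(\Omega_1\psi+N^{-1/2}|\psi|\big)\,w\,dc.\tag{4.3}$$

*Step 1: a signed density of mass one.* Fix a smooth probability density $\eta$ supported in $\mathcal B$. Let $\bar\gamma(\cdot,\xi):=\gamma(\cdot,\xi)*\eta$ and $\bar f(c):=c+\sum_i\bar\gamma(c,\xi_i)$. Then $\|\bar\gamma\|\le1$, $\mathbb E_P\bar\gamma(c,\xi)=0$, and the derivatives of $\bar\gamma$ in $c$ of each order are bounded. Since $\int\nabla\eta=0$, we have $\|\nabla\bar\gamma(c,\xi)\|\le C\operatorname{diam}W(\mathcal B(c,1),\xi)$, and a corresponding bound for the sum. By (3.2) and (3.3),

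$$\mathbb E_P\|\nabla\bar\gamma(c,\xi)\|^j\le\frac CN\quad(1\le j\le n),\qquad\|\nabla\bar f(c)\|\le1+C\omega(c,1)\le CR(c).\tag{4.4}$$

Define
$$\mathcal K(c):=\chi(\bar f(c))\det\nabla\bar f(c).$$
The map $\bar f$ is a bounded perturbation of the identity, so it is proper and has degree one. The integral formula for the degree [9] gives, for every sample,

$$\int\mathcal K(c)\,dc=\int\chi(y)\,dy=1.\tag{4.5}$$

The formula passes from compactly supported kernels to $\chi$ by dominated convergence, because $\bar f-\mathrm{id}$ and $\nabla\bar f$ are bounded.

*Step 2: estimates at a fixed point.* We show that for all $c\in\mathbb R^n$ and $0\le k\le n$,

$$\big|\mathbb E[\chi(\bar f(c))\mid\xi_1,\dots,\xi_k]-\phi(c)\big|\le CN^{-1/2}w(c),\tag{4.6}$$

$$\mathbb E\big[(1+\|\bar f(c)\|)^{-q}\big]\le Cw(c).\tag{4.7}$$

Write $X_i:=\bar\gamma(c,\xi_i)$, and let $V$ be the covariance of $X_i$. By (3.2),
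$$\|V-\Sigma_0\|\le2\,\mathbb E_P\|\bar\gamma(c,\xi)-\gamma(0,\xi)\|\le2\kappa(1+\|c\|)/N.$$

Suppose first that $\|c\|\le\epsilon N$. Then $V\succeq\mu I$. Put $m:=N-k\ge N/2$ and $v:=\sum_{i\le k}X_i$, so that $\|v\|\le n$. By Lemma 2.5, the conditional expectation in (4.6) is within $CN^{-1/2}w(c)$ of
$$\phi_{mV}(c+v)=N^{-n/2}\phi_{(m/N)V}\big((c+v)/\sqrt N\big).$$
The first derivatives of $(V',u)\mapsto\phi_{V'}(u)$ are $O((1+\|u\|)^{-p-1})$, uniformly over $\frac\mu2I\preceq V'\preceq I$. Moreover,
$$\|(m/N)V-\Sigma_0\|+\|v\|/\sqrt N\le CN^{-1/2}\big(1+\|c\|/\sqrt N\big).$$
The mean value theorem now gives (4.6).

For (4.7), let $g_0(y):=(1+\|y\|)^{-q}$. Since $g_0(y-y')\ge g_0(y)g_0(y')$ and $\chi\ge0$, we have $g_0\le C\,g_0*\chi$. By Lemma 2.5,
$$\mathbb Eg_0(\bar f(c))\le C\int g_0(y)\,w(c-y)\,dy\le Cw(c)\int(1+\|y\|)^{p-q}dy\le Cw(c).$$

Suppose next that $\|c\|>\epsilon N$. By Hoeffding's inequality, $\|\sum_{i>k}X_i\|\le\|c\|/2$ except with probability $2ne^{-\epsilon\|c\|/(8n)}$. Therefore
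$$\mathbb E[g_0(\bar f(c))\mid\xi_1,\dots,\xi_k]\le C(1+\|c\|)^{-q}\le CN^{-1/2}w(c).$$
We also have $\chi\le Cg_0$ and $\phi(c)\le Ce^{-\epsilon\|c\|/2}\le C(1+\|c\|)^{-q}$. So (4.6) and (4.7) hold in this case too.

*Step 3: $\mathcal K$ is concentrated near $h_N$.* By (3.4) with $v'=\bar f(c)$,
$$\|h_N-c\|\le C\big(\|\bar f(c)\|+R(c)\big).$$
The function $g:=(2q/\lambda+\|\bar f(c)\|)^{-q}$ is a $\lambda$-weight. By (4.4) and the rapid decay of $\chi$,
$$|\mathcal K(c)|\,(1+\|h_N-c\|)^p\le C\,g\,R(c)^{n+p}\le C\,g\,e^{2\theta R(c)}.$$
Lemma 3.2 and (4.7) yield

$$\mathbb E\big[|\mathcal K(c)|\,(1+\|h_N-c\|)^p\big]\le Cw(c).\tag{4.8}$$

Let $\bar\psi:=\psi*\eta$. Then

$$|\bar\psi-\psi|+\|\nabla\bar\psi\|\le C\,\Omega_1\psi,\tag{4.9}$$

and hence $|\psi(h_N)-\bar\psi(c)|\le C\,\Omega_1\psi(c)(1+\|h_N-c\|)^p$. By (4.5) and (4.8),

$$\Big|\mathbb E\psi(h_N)-\int\bar\psi\;\mathbb E\mathcal K\,dc\Big|=\Big|\mathbb E\int\big(\psi(h_N)-\bar\psi(c)\big)\mathcal K(c)\,dc\Big|\le C\int\Omega_1\psi\;w\,dc.\tag{4.10}$$

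*Step 4: the mean of $\mathcal K$ factorizes.* For a map $\iota:\{1,\dots,n\}\to\{0,1,\dots,N\}$, consider the function of $c$ whose $a$th component is $c_a$ if $\iota(a)=0$, and $\bar\gamma_a(c,\xi_{\iota(a)})$ otherwise. Let $\Delta_\iota(c)$ be its Jacobian determinant. Multilinearity in the rows gives
$$\det\nabla\bar f=\sum_\iota\Delta_\iota.$$

Let $k(\iota)$ be the number of distinct nonzero values of $\iota$. There are at most $CN^k$ maps with $k(\iota)=k$. By Hadamard's inequality, independence and (4.4), we have $\mathbb E|\Delta_\iota(c)|\le CN^{-k(\iota)}$. Thus $\sum_\iota\mathbb E|\Delta_\iota(c)|\le C$.

In each term $\mathbb E[\chi(\bar f(c))\Delta_\iota(c)]$, condition on the $k(\iota)\le n$ scenarios that enter $\Delta_\iota$. By symmetry (4.6) applies, and summation gives

$$\big|\mathbb E\mathcal K(c)-\phi(c)\,\mathbb E\det\nabla\bar f(c)\big|\le CN^{-1/2}w(c).\tag{4.11}$$

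*Step 5: the mean determinant.* We claim that there is a smooth vector field $A$ with

$$\mathbb E\det\nabla\bar f=1+\operatorname{div}A,\qquad\sup_c\|A(c)\|\le C.\tag{4.12}$$

The map $\iota\equiv0$ contributes the constant $1$. For any other $\iota$, fix an index $a$ with $i:=\iota(a)\ne0$, and let $B_\iota$ be the vector of cofactors of row $a$ in $\Delta_\iota$. Rows of the cofactor matrix of a Jacobian are divergence free (Piola's identity). Hence
$$\Delta_\iota=\operatorname{div}\big(\bar\gamma_a(\cdot,\xi_i)B_\iota\big).$$
Put $A_\iota:=\mathbb E[\bar\gamma_a(\cdot,\xi_i)B_\iota]$ and $A:=\sum_{\iota\not\equiv0}A_\iota$. Differentiation commutes with expectation because all derivatives are bounded. So the identity in (4.12) holds.

If $\iota$ takes the value $i$ only once, then $B_\iota$ is independent of $\xi_i$, and $A_\iota=0$ because $\bar\gamma$ has mean zero. Otherwise the rows that form $B_\iota$ still involve all $k(\iota)$ scenarios. Then $\|A_\iota\|\le\mathbb E\|B_\iota\|\le CN^{-k(\iota)}$, as in Step 4. Summing over $\iota$ proves (4.12).

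*Step 6: conclusion.* By (4.11), (4.12) and an integration by parts,

$$\Big|\int\bar\psi\;\mathbb E\mathcal K\,dc-\int\bar\psi\phi\,dc\Big|\le\Big|\int\langle A,\ \phi\nabla\bar\psi+\bar\psi\nabla\phi\rangle\,dc\Big|+CN^{-1/2}\int|\bar\psi|\,w\,dc.$$

We have $\phi\le Cw$ and $\|\nabla\phi\|\le CN^{-1/2}w$. By (4.9), the last display and $\int|\bar\psi-\psi|\phi\,dc$ are both bounded by the right-hand side of (4.3). Together with (4.10), this proves (4.3). ∎

We now return to the original variable. Call a random point $x_N\in U$ a *sampled solution with tolerance $b$* if, whenever $\mathscr D(P_N,P)\le\delta/2$, it belongs to $S(P_N,y)$ for some $y$ with $\|y\|\le b/N$.

**COROLLARY 4.2.** *Let Assumption 2.1 hold and let $\Sigma$ be nonsingular. Let $x_N$ be a sampled solution with tolerance $b$, and let $z_N$ satisfy (4.1). The following hold for all large $N$, with constants that depend neither on $N$ nor on the choice of $x_N$ and $z_N$.*

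*(i) $W_1\big(x_N,\ s(Z/\sqrt N)\big)\le C/N$.*

*(ii) For every convex Borel set $K\subseteq\mathbb R^n$,*
$$\big|\operatorname{Prob}\{\sqrt Nz_N\in K\}-\operatorname{Prob}\{Z\in K\}\big|\le CN^{-1/2}.$$
*If $K$ is a ball of radius $t\in[N^{-1/2},1]$, the bound improves to $Ct^{n-1}N^{-1/2}$.*

*(iii) Suppose also that $s(z)=x^*+Dz+O(\|z\|^2)$ for a matrix $D$. Then $\|\mathbb Ex_N-x^*\|\le C/N$. If $H$ is a fixed $k\times n$ matrix such that $HD$ has rank $k$, then for every convex Borel set $K\subseteq\mathbb R^k$,*
$$\big|\operatorname{Prob}\{\sqrt N\,H(x_N-x^*)\in K\}-\operatorname{Prob}\{HDZ\in K\}\big|\le CN^{-1/2}.$$

*Proof.* Take $p=n+5$ and $N\ge\max\{N_0,2b/\delta\}$. By Lemma 2.2 and measurable selection, some $z_N'$ satisfying (4.1) has $x_N=s(z_N')$ on the event $\mathscr D(P_N,P)\le\delta/2$. By Lemma 2.3, the complementary event has exponentially small probability. Since $U$ is bounded, we may replace $x_N$ by $s(z_N')$ in (i) and (iii).

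Part (i). Let $\psi_0$ be Lipschitz with modulus one and $\psi_0(x^*)=0$. The bounded function $\psi(u):=\psi_0(s(u/\sqrt N))$ satisfies $\Omega_N\psi\le\alpha/N$ and $|\psi(u)|\le\alpha\|u\|/\sqrt N$. Apply (4.2) and Kantorovich–Rubinstein duality.

Part (iii). As $s$ is bounded, $\|s(z)-x^*-Dz\|\le C\|z\|^2$ holds on all of $\mathbb R^n$. Hence $\mathbb Es(Z/\sqrt N)=x^*+O(1/N)$, and the bound on the bias follows from (i).

Let $\Theta(u):=\sqrt N\,H(s(u/\sqrt N)-x^*)$. This map is Lipschitz uniformly in $N$, and $\|\Theta(u)-HDu\|\le C\|u\|^2/\sqrt N$. We may assume that the boundary $\partial K$ is nonempty. Put $\psi:=\mathbf 1_K\circ\Theta$ and $d_K(u):=d(HDu,\partial K)$.

If $\psi(u')\ne\psi(u)$, then $\sqrt Nd_K(u)\le C(\|u\|^2+\sqrt N\|u'-u\|)$. If $\psi(u)\ne\mathbf 1_K(HDu)$, then $\sqrt Nd_K(u)\le C\|u\|^2$. Therefore

$$\Omega_N\psi(u)+|\psi(u)-\mathbf 1_K(HDu)|\le C\,\frac{(1+\|u\|)^4}{(1+\sqrt Nd_K(u))^2}.\tag{4.13}$$

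Because $K$ is convex and $HD$ is onto, the set $\{d_K\le t\}$ meets each unit cube in volume at most $Ct$, uniformly in $K$ and in the cube. So $(1+\sqrt Nd_K)^{-2}$ has integral at most $CN^{-1/2}$ over each unit cube. Summing over cubes, the integral of (4.13) against $(1+\|u\|)^{-p}$ is at most $CN^{-1/2}$. The same then holds for its integral against $\phi_\Sigma$. Now apply (4.2).

Part (ii). The first claim follows from the preceding argument with $\Theta$ and $HD$ replaced by the identity. For $K=\mathcal B(u_0,t)$, we have
$$\Omega_N\mathbf 1_K(u)\le\big(1+\sqrt N\,\big|\|u-u_0\|-t\big|\big)^{-p}.$$
The integral of this function is at most $Ct^{n-1}N^{-1/2}$ when $t\ge N^{-1/2}$. The other term in (4.2) is at most $Ct^nN^{-1/2}$. ∎

Note that part (i) needs no differentiability of $s$. It therefore covers constrained problems without strict complementarity, where the limit law need not be Gaussian. The second claim in (ii) is a local limit theorem: on balls centered within $O(N^{-1/2})$ of the origin, the law of $z_N$ is Gaussian with vanishing relative error as soon as the radius is much larger than $1/N$.

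**REMARK 4.3.** The orders $1/N$ and $N^{-1/2}$ cannot be improved. Take $n=1$, $\mathcal G(x)=\{x\}$ and $\Gamma(x,\xi)=\{\xi\}$, with $\xi$ a uniform sign. Then $x_N$ lies on a grid of spacing $2/N$ and has atoms of mass of order $N^{-1/2}$.

Nonsingularity of $\Sigma$ cannot be dropped. Take $n=2$, $\mathcal G(x)=\{x\}$ and
$$\Gamma(x,\xi)=\{\varepsilon_1\}\times\varepsilon_2\,\vartheta(|x_1|-\tau).$$
Here $\varepsilon_1,\varepsilon_2$ are uniform signs, $\tau$ is uniform on $[0,1]$, all three are independent, and $\vartheta$ is the Heaviside function with $\vartheta(0)=[0,1]$. Assumption 2.1 holds with $U=2\mathcal B$ and $\delta=2$, and the second coordinate of $s(Z/\sqrt N)$ is zero. The second coordinate of $Nx_N$ is a sum of independent signs whose number is of order $\sqrt N$. The distance in (i) is therefore at least of order $N^{-3/4}$.

## 5. Stochastic minimization problems.

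We now take $\Gamma=\partial_xf$, the Clarke subdifferential of an integrand $f$, and $\mathcal G=\mathcal N_X$, the normal cone to a closed convex set $X$. Then (1.1) and (1.2) describe the weak stationary points, in the sense of [16], of

$$\min_{x\in X}\ \mathbb E_P[f(x,\xi)]\tag{5.1}$$

and of its sample average approximation. From here on, the letters $f,h,q,T,W$ have their customary meanings in stochastic programming.

### 5.1. One-stage problems.

For weakly convex or weakly concave integrands, Huber's condition is a property of the expected objective alone.

**THEOREM 5.1.** *Let $f$ be Borel measurable and integrable in $\xi$. Let $f(\cdot,\xi)$ be Lipschitz with modulus $M$ on an open convex set $O\supset U$ for every $\xi$. Suppose that, for a nonnegative integrable function $\beta$, the function $f(\cdot,\xi)+\frac12\beta(\xi)\|\cdot\|^2$ is convex on $O$ for every $\xi$, or that the same holds for $-f$.*

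*(i) If $\mathbb E_P[f(\cdot,\xi)]$ has a Lipschitz gradient on $O$, then Assumption 2.1 (a) and (b) hold.*

*(ii) If, in addition, $\mathbb E_P[f(\cdot,\xi)]$ is strongly convex on $O$ and $x^*$ is a stationary point of (5.1), then Theorem 3.1 applies. If also $\Sigma$ is nonsingular, then Theorem 4.1 and Corollary 4.2 apply.*

*Proof.* Part (i). Condition (a) consists of standard properties of the Clarke subdifferential [5]. Since $\partial(-f)=-\partial f$, we may assume that $\varphi:=f(\cdot,\xi)+\frac12\beta(\xi)\|\cdot\|^2$ is convex. Choose $r_1>0$ with $U+2\sqrt n\,r_1\mathcal B\subset O$. For $x\in U$ and $r\le r_1$, put $t:=2\sqrt n\,r$ and

$$\Delta(\xi):=\sum_{a=1}^n\big(\varphi(x+te_a)+\varphi(x-te_a)-2\varphi(x)\big),$$

where the $e_a$ are the coordinate vectors.

Fix $v_0\in\partial\varphi(x)$. The convex function $\varphi(\cdot)-\varphi(x)-\langle v_0,\cdot-x\rangle$ is nonnegative, and its values at the points $x\pm te_a$ add up to $\Delta(\xi)$. The convex hull of these points contains $\mathcal B(x,2r)$, so the function is at most $\Delta(\xi)$ on that ball. The subgradient inequality then gives $\|v-v_0\|\le\Delta(\xi)/r$ for all $v\in\partial\varphi(\mathcal B(x,r))$. Hence
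$$\operatorname{diam}\Gamma(\mathcal B(x,r),\xi)\le2\Delta(\xi)/r+2\beta(\xi)r.$$

If $L_0$ is the Lipschitz modulus of the gradient of the expected objective, then $\mathbb E_P\Delta\le4n^2(L_0+\mathbb E_P\beta)r^2$. This proves (b) for $r\le r_1$. For $r>r_1$, use $\operatorname{diam}\Gamma(U,\xi)\le2M$.

Part (ii). The singleton $\Phi(x)$ contains the gradient of the expected objective [5], and so equals it. Let $1/\alpha$ be the modulus of strong convexity, and choose $\delta<r_U/\alpha$. For $\|z\|\le\delta$, the minimizer of $\mathbb E_P[f(x,\xi)]-\langle z,x\rangle$ over $X\cap U$ lies within $\alpha\|z\|$ of $x^*$, hence in the interior of $U$. It therefore solves $z\in\Phi(x)+\mathcal N_X(x)$. Strong monotonicity gives uniqueness in $U$ and the modulus $\alpha$. Thus Assumption 2.1 (c) holds. ∎

Note that in the unconstrained case, condition (c) also holds on a small ball around any critical point near which the expected objective is $C^2$ with nonsingular Hessian. Saddle points are thus covered.

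### 5.2. Two-stage problems with linear recourse.

Let $\xi=(q,T,h)$, let $W$ be a fixed matrix, and let

$$f(x,\xi)=\langle c,x\rangle+\min\{\langle q,y\rangle:\ Wy=h-Tx,\ y\ge0\}.$$

**PROPOSITION 5.2.** *Suppose that $T$ is bounded on $\Xi$, and that the dual polyhedra $\{\pi:W^\top\pi\le q\}$ are nonempty and uniformly bounded on $\Xi$. Suppose that, conditionally on $(q,T)$, the variable $\langle u,h\rangle$ has a density bounded by a constant $\beta$ for every unit vector $u$. Then Assumption 2.1 (a) and (b) hold on every ball $U$.*

*Proof.* By duality, $\Gamma(x,\xi)$ consists of the vectors $c-T^\top\pi$, where $\pi$ maximizes $\langle\pi,h-Tx\rangle$ over the dual polyhedron. This gives (a).

The polyhedron has at most $\nu$ vertices, where $\nu$ depends only on $W$. The mapping $\Gamma(\cdot,\xi)$ is a constant singleton on $\mathcal B(x,r)$ unless two vertices $\pi\ne\pi'$ tie somewhere in that ball. A tie implies $|\langle u,h-Tx\rangle|\le\|T\|r$ for $u=(\pi-\pi')/\|\pi-\pi'\|$. This event has conditional probability at most $2\beta\|T\|r$. So (b) holds with any $L\ge2M\nu^2\beta\sup\|T\|$. ∎

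### 5.3. Two-stage problems with complementarity constraints.

Let $A$ be a P-matrix and $B$ a fixed matrix. Let $y(x,\xi)$ be the unique solution of
$$0\le y\perp Ay+Bx+\xi\ge0,$$
and put $f(x,\xi):=f_0(x,y(x,\xi),\xi)$. In general this integrand is neither weakly convex nor weakly concave.

**PROPOSITION 5.3.** *If $f_0$ is $C^2$, the set $\Xi$ is compact, and $P$ has a bounded density, then Assumption 2.1 (a) and (b) hold on every ball $U$.*

*Proof.* The solution $y$ is a continuous function of $Bx+\xi$ and is linear on each of finitely many polyhedral cones [6]. This gives (a).

The boundaries of these cones lie in finitely many hyperplanes. The probability that $Bx+\xi$ is within $\|B\|r$ of one of them is at most $Cr$. Off this event, $\Gamma(\cdot,\xi)$ is single valued on $\mathcal B(x,r)\cap U$ and Lipschitz there with a uniform modulus. This proves (b). ∎

For the problems of Propositions 5.2 and 5.3, it follows that (1.4) holds near every strongly regular stationary point of the true problem. Where the covariance of the integrand's gradient is also nonsingular, all nearby sampled stationary points satisfy (1.5), whichever algorithm selects them.
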